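\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,booktabs,bm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathscr{A}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Exact thresholds for group sparse regularization]{Exact Restricted Isometry Thresholds for Low Rank Matrix Recovery With Equal-Size Group Sparse Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how much recovery power is lost when the columns of matrix factors are penalized in groups, as in the flexible group sparse regularizer (FLGSR) of Yu, Bai and Zhang. We consider noiseless measurements, Frobenius group norms, groups of a common size $b$, and nonnegative penalties $\phi$ such that $\phi(0)=0$ and $\phi(\sqrt t)$ is concave. For every rank $r$ and every $b$, we give an explicit formula for the best restricted isometry threshold $\delta^*(r,b)$ of order $2r$ that such penalties can reach. If $b$ does not divide $r$, then $\delta^*(r,b)<1$. In this case, for matrices with at least $2r+b$ rows and columns, we construct one operator with $\delta_{2r}\le\delta^*(r,b)$ on which rank minimization succeeds and all these penalties fail to give unique recovery. Conversely, for every $\delta<\delta^*(r,b)$, global minimization with a power penalty of small exponent recovers all matrices of rank at most $r$ whenever $\delta_{2r}\le\delta$. The analysis starts from a formula for the spectral function of the FLGSR, which holds for arbitrary group sizes.
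\end{abstract}

\maketitle

\section{Introduction}
Low rank matrix recovery (LRMR) asks for a matrix $C\in\R^{m\times n}$ of rank at most $r$, given its image under a linear map $\A:\R^{m\times n}\to\R^p$. The ideal model is
\begin{equation}\label{eq:rank}
\min_{Z\in\R^{m\times n}}\rank(Z),\quad\mbox{s.t.}\quad \A(Z)=\A(C).
\end{equation}
Relaxations of \eqref{eq:rank} are commonly compared through the restricted isometry constant $\delta_{2r}(\A)$ \cite{RFP10}, which is the least $\delta$ such that
\[
(1-\delta)\|Z\|_F^2\le\|\A(Z)\|_2^2\le(1+\delta)\|Z\|_F^2\quad\mbox{whenever }\rank(Z)\le 2r .
\]
Problem \eqref{eq:rank} recovers $C$ if $\delta_{2r}<1$. Cai and Zhang \cite{CZ14} proved that the nuclear norm does so if $\delta_{2r}<1/\sqrt2$, and that this bound is sharp as $r\to\infty$. The corresponding examples for vectors are due to Davies and Gribonval \cite{DG09}. Zhang \cite{Zha26} recently obtained the same threshold for the rank-restricted matrix LASSO, uniformly in the search rank. The gap between $1/\sqrt2$ and $1$ can be closed by making the penalty more concave: the Schatten-$q$ quasi-norm recovers $C$ if $q<\min\{1,1.0873(1-\delta_{2r})\}$ \cite[Theorem 5]{YS}.

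To avoid singular value decompositions (SVD), Fan et al.\ \cite{FDCU19}, Jia et al.\ \cite{JFWZ21} and Giampouras et al.\ \cite{GVRH20} wrote $Z=XY^T$ and penalized the columns of $X$ and $Y$ one at a time. Their regularizers reproduce Schatten quasi-norms, and so inherit the last guarantee. Yu, Bai and Zhang \cite{YBZ24} proposed the flexible group sparse regularizer (FLGSR), which penalizes whole groups of columns. They reported faster and more accurate image inpainting with $512$ columns divided into $32$ groups. Their analysis leaves two questions open. 1) With Frobenius group norms, the FLGSR is a function of the singular values, but this function was not identified for groups of more than one column \cite[Remark 2.5]{YBZ24}. 2) The equivalence with the rank \cite[Theorem 2.3]{YBZ24} requires the rank to be a sum of group sizes. For groups of size $b$, this means that $b$ divides the unknown rank. One may hope that a better penalty removes this requirement.

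In this paper, we answer the first question and show that the hope in the second is false. We work with noiseless data, Frobenius group norms and the admissible penalties of Definition \ref{def:G}, which include all the penalties used in \cite{YBZ24}. Our contributions are the following.
\begin{itemize}
\item[(1)] We compute the spectral function of the FLGSR for arbitrary group sizes (Theorem \ref{thm:spec}). For groups of size $b$, it applies one concave function to the sums of $b$ consecutive singular values.
\item[(2)] For groups of size $b\nmid r$ and $\min\{m,n\}\ge 2r+b$, we construct one operator with $\delta_{2r}\le\delta^*(r,b)<1$ on which no admissible penalty recovers all matrices of rank $r$ uniquely. The constant $\delta^*(r,b)$ is given in \eqref{eq:kappa}. The capped penalties of \cite{YBZ24} already fail at a strictly smaller constant (Theorem \ref{thm:cap}).
\item[(3)] We prove that $\delta^*(r,b)$ is exact for every pair $(r,b)$: power penalties of small exponent succeed below it (Theorem \ref{thm:main}). The two known thresholds are the extreme cases, since $\delta^*=1$ exactly when $b\mid r$, and $\delta^*=1/\sqrt2$ when $b>(1+\sqrt2)r$. The main work is in the range $b<r$, where two different obstructions compete.
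\end{itemize}

\textbf{Notation.} We write $[n]=\{1,\ldots,n\}$. The singular values of $Z$ are $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$, continued by zeros, and $Z_{[j]}$ is the sum of the first $j$ terms of an SVD of $Z$. The nuclear norm is $\|Z\|_*$, and $\|\bm x\|$ is the Euclidean norm of a vector. Block diagonal matrices are padded with zeros to size $m\times n$. We use Weyl's inequalities
\[
\sigma_{i+j}(P+P')\le\sigma_i(P)\ \mbox{ if }\rank(P')\le j,\qquad |\sigma_i(P)-\sigma_i(P')|\le\sigma_1(P-P'),
\]
Mirsky's inequality $\sum_i|\sigma_i(P)-\sigma_i(P')|\le\|P-P'\|_*$, and von Neumann's inequality $|\langle P,P'\rangle|\le\sum_i\sigma_i(P)\sigma_i(P')$; see \cite{Bha97}. By \emph{summation by parts} we mean that $\sum_{i\le l}\omega_ix_i\ge0$ whenever $0\le\omega_1\le\cdots\le\omega_l$ and $\sum_{j<i\le l}x_i\ge0$ for all $j\ge0$.

\section{Flexible group sparse regularizer: Spectral formula}
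We recall the regularizer of \cite[Definition 2.1]{YBZ24} with Frobenius group norms. We write an infimum, because for bounded penalties the minimum need not exist.

\begin{defi}\label{def:G}
A pair $\phi_1,\phi_2:\R_+\to\R_+$ is \emph{admissible} if $\phi_j(0)=0$ and $t\mapsto\phi_j(\sqrt t)$ is concave for $j=1,2$. Given group sizes $n_1+\cdots+n_s=n$, the FLGSR of $Z\in\R^{m\times n}$ is
\[
G(Z)=\inf_{Z=XY^T}\frac12\sum_{i=1}^sn_i\bigl(\phi_1(\|X_i\|_F)+\phi_2(\|Y_i\|_F)\bigr),
\]
where $X=[X_1,\ldots,X_s]\in\R^{m\times n}$, $Y=[Y_1,\ldots,Y_s]\in\R^{n\times n}$, and $X_i,Y_i$ have $n_i$ columns. The \emph{profile} of the pair is
\[
h(t)=\frac12\inf_{a>0}\Bigl(\phi_1(\sqrt{at})+\phi_2(\sqrt{t/a})\Bigr),\qquad t\ge0 .
\]
\end{defi}

The profile is an infimum of nonnegative concave functions. Hence it is concave and nondecreasing, and $h(0)=0$. Every nonnegative concave penalty that vanishes at $0$ is allowed, including $|t|^0$ and the capped folded concave functions. So is $\phi_1(t)=\phi_2(t)=t^{2q}$ with $0<q\le1$, for which $h(t)=t^q$.

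For a permutation $\pi$ of $[s]$, cut $\sigma_1(Z),\ldots,\sigma_n(Z)$ into consecutive blocks of lengths $n_{\pi(1)},\ldots,n_{\pi(s)}$. Let $S_i^\pi(Z)$ be the sum of the $i$th block.

\begin{theorem}\label{thm:spec}
For every admissible pair and all group sizes,
\[
G(Z)=\min_\pi\sum_{i=1}^sn_{\pi(i)}\,h\bigl(S_i^\pi(Z)\bigr).
\]
In particular, if $n_1=\cdots=n_s=b$, then
\begin{equation}\label{eq:spec}
G(Z)=b\sum_{i\ge1}h\bigl(S_i(Z)\bigr),\qquad S_i(Z):=\sum_{j=(i-1)b+1}^{ib}\sigma_j(Z).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:spec}.
\end{proof}

\begin{remark}
For $b=1$, formulas of this type appear in \cite{FDCU19,GVRH20,JFWZ21}. For $h(t)=t$, we obtain $b\|Z\|_*$. For $b>1$, formula \eqref{eq:spec} shows that the regularizer cannot see how the sum of a block is distributed within the block. All our counterexamples use this.
\end{remark}

\section{LRMR with FLGSR: Threshold analysis}\label{sec:thr}
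From now on, all groups have size $b$, so $b\mid n$. We study the model
\begin{equation}\label{eq:model}
\min_{Z\in\R^{m\times n}}G(Z),\quad\mbox{s.t.}\quad\A(Z)=\A(C).
\end{equation}
We say that a pair \emph{recovers rank $r$ from $\A$} if every $C$ of rank at most $r$ is the unique global minimizer of \eqref{eq:model}. When $\delta_{2r}(\A)<1$, this says that \eqref{eq:rank} and \eqref{eq:model} have the same global minimizers for all such $C$.

Fix positive integers $r$ and $b$. Define integers $k\ge0$ and $\rho,K,d,R$ by
\[
r=kb+\rho,\quad 1\le\rho\le b,\qquad K=k+1,\qquad d=b-\rho,\qquad R=Kb=r+d .
\]
A matrix of rank $r$ occupies $K$ groups and leaves $d$ columns of the last one unused. For $d\ge1$, let
\[
\kappa_1=1+\frac rd\Bigl(1+\Bigl(\frac b\rho\Bigr)^{2/K}\Bigr),\qquad
\kappa_2=\min_{j\in[d]}\Bigl(3+\frac j\rho+\frac{2r}j\Bigr).
\]
Finally, let
\begin{equation}\label{eq:kappa}
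\delta^*(r,b)=1-\frac2{\kappa^*+1},\qquad
\kappa^*=\begin{cases}\infty,&\mbox{if }b\mid r,\\ 3+2\sqrt2,&\mbox{if }b>(1+\sqrt2)r,\\ \min\{\kappa_1,\kappa_2\},&\mbox{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let all groups have size $b$. Then the following statements hold.
\begin{itemize}
\item[(i)] If $b\nmid r$ and $\min\{m,n\}\ge2r+d$, then there is a linear map $\A$ with $\delta_{2r}(\A)\le\delta^*(r,b)<1$ from which no admissible pair recovers rank $r$.
\item[(ii)] For every $\delta<\delta^*(r,b)$, there is $q_0=q_0(r,b,\delta)\in(0,1]$ with the following property. For all $0<q\le q_0$ and in all dimensions, the pair $\phi_1(t)=\phi_2(t)=t^{2q}$ recovers rank $r$ from every $\A$ with $\delta_{2r}(\A)\le\delta$.
\end{itemize}
\end{theorem}

We prove (i) in this section and (ii) in Section \ref{sec:rec}.

\begin{remark}\label{rem:k0}
If $r<b<(1+\sqrt2)r$, then $\rho=r$ and $d<\sqrt2\,r$, so the minimum in $\kappa_2$ is attained at $j=d$. In this range,
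\[
\kappa_1=\kappa_2=\frac{b(b+r)}{r(b-r)},\qquad\delta^*(r,b)=\frac{b^2+r^2}{b^2+2br-r^2}.
\]
For larger $b$ we have $\delta^*=1/\sqrt2$, so no admissible pair has a better threshold than the nuclear norm. For $b<r$, either of $\kappa_1$ and $\kappa_2$ can be the smaller. For example, with $b=16$ we have $\kappa_2<\kappa_1$ at $r=17$ and $\kappa_1<\kappa_2$ at $r=56$. Table \ref{tab} lists some values.
\end{remark}

\begin{table}[htbp]
\centering
\caption{Thresholds for $b=16$, rounded to three decimals.}\label{tab}
\begin{tabular}{lcccccccc}
\toprule
$r$&1&6&8&15&16&17&24&56\\
\midrule
$\delta^*(r,16)$&0.707&0.707&0.714&0.941&1&0.872&0.818&0.894\\
Capped penalties fail at&0.063&0.375&0.500&0.938&--&0.531&0.750&0.875\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Operators with a prescribed kernel}
The following construction is the standard one of \cite{DG09,CZ14}.

\begin{lemma}\label{lem:proj}
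Let $\rank(W)>2r$ and $\kappa(W):=\|W\|_F^2/\sum_{j>2r}\sigma_j(W)^2$. Then there is a linear map $\A$ with $\A(W)=0$ and $\delta_{2r}(\A)\le1-2/(\kappa(W)+1)$.
\end{lemma}
\begin{proof}
Write $\kappa=\kappa(W)$, and let $\mathscr P$ be the orthogonal projection onto $W^\perp$. If $\rank(Z)\le2r$, then von Neumann's inequality gives $\langle Z,W\rangle^2\le\|Z\|_F^2\sum_{j\le2r}\sigma_j(W)^2$. Hence $\kappa^{-1}\|Z\|_F^2\le\|\mathscr P(Z)\|_F^2\le\|Z\|_F^2$. Take $\A=\sqrt{2\kappa/(\kappa+1)}\,\mathscr P$.
\end{proof}

\subsection{The first obstruction: spreading over all groups}
Here the competitor fills all $K$ groups evenly. The scale at which it is as good as the true matrix depends on the penalty, but the direction of the difference does not.

\begin{lemma}\label{lem:flat}
Let $d\ge1$ and $\min\{m,n\}\ge2r+d$. There is a matrix $W$ with $\kappa(W)=\kappa_1$ and the following property. For every admissible pair, there are $B,C$ such that $\rank(C)=r$, $G(B)\le G(C)$, and $B-C$ is a nonzero multiple of $W$.
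\end{lemma}
\begin{proof}
Let $\beta=(\rho/b)^{1/K}<1$ and $W=\diag(-I_r,\beta I_R)$. Then $\kappa(W)=(r+R\beta^2)/(d\beta^2)=\kappa_1$. For $j\ge0$, put
\[
C_j=\beta^j\diag(I_r,0),\qquad B_j=C_j+\beta^jW,\qquad g_j=h(b\beta^j),\qquad\Delta_j=g_j-g_{j+1}.
\]
Since $\rho=b\beta^K$, formula \eqref{eq:spec} gives
\[
G(C_j)-G(B_j)=b\,(kg_j+g_{j+K}-Kg_{j+1})=b\sum_{l=1}^k(\Delta_j-\Delta_{j+l}).
\]
The numbers $\Delta_j$ are nonnegative and their sum is at most $g_0$, so one of them is largest. For that $j$, we have $G(B_j)\le G(C_j)$.
\end{proof}

\subsection{The second obstruction: rotating the full groups}
Here only the last group is spread. The full groups are rotated, which leaves $G$ unchanged and raises the rank of the difference.

\begin{lemma}\label{lem:spike}
Let $d\ge1$ and $\min\{m,n\}\ge2r+d$. There are $B,C$ such that $\rank(C)=r$, $\kappa(B-C)=\kappa_2$, and $G(B)=G(C)$ for every admissible pair.
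\end{lemma}
\begin{proof}
Let $j\in[d]$ attain the minimum in $\kappa_2$. Put $\Gamma=1+j/\rho$, and choose $a>0$ with $a+1/a=2\Gamma$. The matrices
\[
P_\pm=\frac12\begin{pmatrix}a&\pm1\\ \pm1&1/a\end{pmatrix}
\]
have rank one and nonzero singular value $\Gamma$, and $P_+-P_-$ has singular values $1,1$. Using $kb$ copies of each, set
\[
C=\diag(P_-,\ldots,P_-,\Gamma I_\rho,0_{\rho+j}),\qquad B=\diag(P_+,\ldots,P_+,0_\rho,I_{\rho+j}).
\]
These matrices use $2r+j$ rows and columns. For both of them, $S_i=b\Gamma$ for $i\le k$, $S_K=\rho+j$, and $S_i=0$ for $i>K$. Hence $G(B)=G(C)$. The difference $B-C$ has $\rho$ singular values equal to $\Gamma$ and $2kb+\rho+j$ equal to $1$. Therefore
\[
\kappa(B-C)=\frac{\rho\Gamma^2+2kb+\rho+j}j=3+\frac j\rho+\frac{2r}j=\kappa_2.\qedhere
\]
\end{proof}

For $b>(1+\sqrt2)r$, the number $\kappa_2$ is slightly larger than $3+2\sqrt2$, because $\sqrt2\,r$ is not an integer. An operator that is not a projection removes this rounding loss.

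\begin{lemma}\label{lem:large}
Let $L=\lceil(1+\sqrt2)r\rceil$ and $\min\{m,n\}\ge r+L$. There is a linear map $\A$ with $\delta_{2r}(\A)\le1/\sqrt2$ that vanishes at $\diag(I_r,\frac rLI_L)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:large}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
If $b<(1+\sqrt2)r$, apply Lemma \ref{lem:proj} to $W$ from Lemma \ref{lem:flat} or to $B-C$ from Lemma \ref{lem:spike}, whichever has the smaller value of $\kappa$. If $b>(1+\sqrt2)r$, then $L\le b$, and we take $\A$ from Lemma \ref{lem:large}. The matrices $C=\diag(-I_r,0)$ and $B=\diag(0_r,\frac rLI_L)$ satisfy $\A(B)=\A(C)$ and $G(B)=G(C)=b\,h(r)$.
\end{proof}

\subsection{Capped penalties}
The models of \cite{YBZ24} take $\phi_1=\phi_2=\phi$, where either $\phi(t)=|t|^0$ or $\phi$ is \emph{capped}. A capped penalty is continuous and concave, with $\phi(0)=0$ and $\phi=1$ on $[\nu,\infty)$ for some $\nu>0$.

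\begin{theorem}\label{thm:cap}
Let $b\nmid r$ and $\min\{m,n\}\ge2r+d$. There is a linear map $\A$ with $\delta_{2r}(\A)\le r/R<\delta^*(r,b)$ from which neither $|t|^0$ nor any capped penalty recovers rank $r$.
\end{theorem}
\begin{proof}
Let $\phi$ be capped and $t\ge\nu^2$. One of $\sqrt{at}$ and $\sqrt{t/a}$ is at least $\nu$, so $h(t)\ge1/2$. Letting $a\to0$ gives $h(t)=1/2$. For $|t|^0$ we have $h=1$ on $(0,\infty)$, and we set $\nu=1$. In both cases, $C=\nu^2\diag(I_r,0)$ and $B=\nu^2\diag(0_r,I_R)$ satisfy $G(B)=G(C)$.

Apply Lemma \ref{lem:proj} to $W=\diag(-I_r,I_R)$. Since $\kappa(W)=1+2r/d$, we obtain $\delta_{2r}\le r/R$. The number $1+2r/d$ is smaller than both $\kappa_1$ and $\kappa_2$. If $b>(1+\sqrt2)r$, it is also smaller than $1+\sqrt2$. Hence $\kappa(W)<\kappa^*$.
\end{proof}

\begin{remark}
These results should be compared with two equivalence statements in the arXiv version of \cite{YBZ24}. The proof of Theorem 3.1 there uses the hypothesis that the optimal rank is a sum of group sizes, and Theorem \ref{thm:cap} shows that this hypothesis cannot be dropped. Theorem 3.3 there assumes $0<\nu<\bar\nu$, where $\bar\nu$ is defined through distances from the feasible factors to sets that contain $0$. Feasibility is invariant under $(X,Y)\mapsto(aX,Y/a)$, so $\bar\nu=0$ and that assumption is never met.
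\end{remark}

\section{Recovery below the threshold}\label{sec:rec}
As $q\to0$, the regularizer $\sum_iS_i(Z)^q$ first compares the numbers of nonzero block sums, and then their products. In Subsection \ref{sub:diff}, we constrain the singular values of $B-C$ when $B$ is as good as $C$ in this comparison. In Subsection \ref{sub:rip}, we prove two inequalities for vectors in the kernel. Subsection \ref{sub:limit} combines them.

\subsection{Singular values of the difference}\label{sub:diff}
The case $j=0$ of the next lemma is the usual inequality behind the null space property of the nuclear norm; see \cite{OMFH11}.

\begin{lemma}\label{lem:tail}
Let $\rank(C)\le r$ and $w_i=\sigma_i(B-C)$. Then $\sigma_i(B)\ge w_{r+i}$ for all $i$, and for $0\le j\le r$,
\begin{equation}\label{eq:tail}
\sum_{i>j}\bigl(\sigma_i(C)-\sigma_i(B)\bigr)\le\sum_{i\le r-j}w_i-\sum_{i>r+j}w_i .
\end{equation}
\end{lemma}
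\begin{proof}
The first claim is Weyl's inequality. The matrix $P=B_{[j]}-C$ has rank at most $r+j$, and $\sigma_i(P)\ge\sigma_{i+j}(C)$. By Mirsky's inequality,
\[
\sum_{i>j}\sigma_i(B)=\|(B-C)-P\|_*\ge\sum_i|w_i-\sigma_i(P)|\ge\sum_{i\le r-j}\bigl(\sigma_{i+j}(C)-w_i\bigr)+\sum_{i>r+j}w_i.\qedhere
\]
\end{proof}

The following lemma is the central step. Its two alternatives correspond to the two obstructions of Section \ref{sec:thr}.

\begin{lemma}\label{lem:head}
Let $k\ge1$, $\rank(C)\le r$, $\rank(B)\le R$ and $\prod_{i\le K}S_i(B)\le\prod_{i\le K}S_i(C)$. Suppose that $w_i=\sigma_i(B-C)$ satisfy $w_{2r}=1$ and $u:=\sum_{i>2r}w_i>0$. Then, with $\Gamma=1+u/\rho$,
\begin{equation}\label{eq:head}
\sum_{i\le r}w_i^2\ge\min\bigl\{r\,\Gamma^{2/K},\;kb+\rho\,\Gamma^2\bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: a finite-dimensional problem.} Let $m_i=b$ for $i\le k$, and $m_K=\rho$. Let $y_i$ be the mean of the $m_i$ numbers $w_j$ with $\max\{0,r-ib\}<j\le r-(i-1)b$. Then $1\le y_1\le\cdots\le y_K$ and $\sum_{j\le r}w_j^2\ge\sum_im_iy_i^2$. For $\bm a,\bm c\in\R^K$, define
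\[
z_i=c_i-a_i+1\ \ (i\le k),\qquad z_K=c_K-a_K+\Gamma,\qquad T_j=\sum_{j<i\le K}m_i(y_i-z_i).
\]
Let $\mathcal F$ be the set of all $(\bm a,\bm c)$ such that
\begin{itemize}
\item[(a)] $\sigma_1(C)\ge c_1\ge\cdots\ge c_K\ge0$;
\item[(b)] $a_1\ge\cdots\ge a_k\ge1$, $\ ba_k\ge\rho a_K$ and $a_K\ge\Gamma$;
\item[(c)] $T_j\ge0$ for $0\le j\le K$;
\item[(d)] $\prod_ic_i/a_i\ge1$.
\end{itemize}
The point $a_i=S_i(B)/m_i$, $c_i=S_i(C)/m_i$ lies in $\mathcal F$. Conditions (a) and (d) are immediate. Condition (b) holds because the $S_i(B)$ are nonincreasing and $\sigma_i(B)\ge w_{r+i}$. For $j\le k$, condition (c) follows from \eqref{eq:tail} at the index $jb$, since $\sum_{i>r+jb}w_i\ge(k-j)b+\rho\Gamma$. Also $T_K=0$.

The set $\mathcal F$ is compact. From now on, $(\bm a,\bm c)$ denotes a maximizer of $\prod_ic_i/a_i$ on $\mathcal F$.

\emph{Step 2: $z_1\le\cdots\le z_K$.} We first observe that
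\begin{equation}\label{eq:slack}
z_j\ge z_{j+1}\ge\cdots\ge z_l\ \mbox{ and }\ z_j>z_l\quad\Longrightarrow\quad T_j>0 .
\end{equation}
Indeed, if $T_j=0$, then $T_{j-1}\ge0$ gives $z_j\le y_j$. Hence $z_i\le y_i$ for $j<i\le l$, strictly for $i=l$. This gives $T_l<0$, contradicting (c). Now suppose that $z_j>z_{j+1}$, and let $\varepsilon>0$ be small.

Case 1. $j<k$, or $j=k$ and $a_K=\Gamma$. Then $c_j>c_{j+1}$ by (b). Decrease $c_j$ by $\varepsilon/m_j$ and increase $c_{j+1}$ by $\varepsilon/m_{j+1}$. Among the $T_i$, only $T_j$ changes, and $T_j>0$ by \eqref{eq:slack}. So (a)--(c) still hold. The product increases because $m_jc_j>m_{j+1}c_{j+1}$.

Case 2. $j=k$ and $a_K>\Gamma$. Let $l$ be the least index with $a_l=a_k$. Then $z_l\ge\cdots\ge z_k>z_K$, so $T_l,\ldots,T_k>0$ by \eqref{eq:slack}. Increase $a_l$ by $\varepsilon/b$ and decrease $a_K$ by $\varepsilon/\rho$. Only $T_l,\ldots,T_k$ change, so (a)--(c) still hold. The product increases because $ba_l\ge\rho a_K$.

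Both cases contradict maximality, so the $z_i$ are nondecreasing. Let $f(z)=\max\{z,1\}^2$, and let $\omega_i$ be the right derivative of $f$ at $z_i$. Then $y_i^2\ge f(z_i)+\omega_i(y_i-z_i)$ and $0\le\omega_1\le\cdots\le\omega_K$. By (c) and summation by parts,
\begin{equation}\label{eq:fz}
\sum_{j\le r}w_j^2\ge b\sum_{i\le k}f(z_i)+\rho f(z_K).
\end{equation}

\emph{Step 3: the estimate.} Put $\gamma=z_K$. If $\gamma\ge\Gamma$, then \eqref{eq:fz} proves \eqref{eq:head}. So assume $\gamma<\Gamma$. Then $a_K-c_K=\Gamma-\gamma>0$. Let
\[
\tau=\log(a_K/c_K)>0,\qquad\tau_i=\max\{0,\log(c_i/a_i)\}\quad(i\le k).
\]
By (d), $\sum_i\tau_i\ge\tau$. In particular some $z_i$ exceeds $1$, so $\gamma>1$ by Step 2. Since $c_K\ge\gamma$, we have $\tau\le\tau_0:=\log(\Gamma/\gamma)$.

If $\tau_i>0$, put $x=c_i-a_i>0$. Since $a_i\ge1$,
\[
f(z_i)-1=x(2+x)\ge x\Bigl(2+\frac x{a_i}\Bigr)=\frac{c_i^2-a_i^2}{a_i}=2c_i\sinh\tau_i\ge2c_K\sinh\tau_i .
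\]
The resulting inequality also holds if $\tau_i=0$.

The identity $\sinh(kx)/\sinh x=\sum_{l=0}^{k-1}\cosh((k-1-2l)x)$ shows that $\sinh(x/k)/\sinh x$ is nonincreasing on $(0,\infty)$. So is $\sinh(x/k)/(e^x-1)$, because $\sinh x/(e^x-1)=(1+e^{-x})/2$. By Jensen's inequality and $\tau\le\tau_0$,
\begin{equation}\label{eq:sinh}
\frac1k\sum_{i\le k}\bigl(f(z_i)-1\bigr)\ge2c_K\sinh\frac\tau k=2(\Gamma-\gamma)\frac{\sinh(\tau/k)}{e^\tau-1}\ge2\gamma\sinh\frac{\tau_0}k .
\end{equation}
By Step 2, the left side is at most $\gamma^2-1=2\gamma\sinh(\log\gamma)$. Hence $\tau_0\le k\log\gamma$, that is, $\gamma\ge\Lambda:=\Gamma^{1/K}$. Consequently $\tau_0\le k\log\Lambda$, and
\[
2\gamma\sinh\frac{\tau_0}k\ge2\gamma\sinh\tau_0\cdot\frac{\sinh(\log\Lambda)}{\sinh(k\log\Lambda)}=\theta(\Lambda^2-1),\qquad\theta:=\frac{\Gamma^2-\gamma^2}{\Gamma^2-\Lambda^2}\in[0,1].
\]
Since $\gamma^2=\theta\Lambda^2+(1-\theta)\Gamma^2$, inequalities \eqref{eq:fz} and \eqref{eq:sinh} give
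\[
\sum_{j\le r}w_j^2\ge kb\bigl(1+\theta(\Lambda^2-1)\bigr)+\rho\gamma^2=\theta\,r\Lambda^2+(1-\theta)(kb+\rho\Gamma^2).
\]
This proves \eqref{eq:head}.
\end{proof}

\subsection{Restricted isometry and the kernel}\label{sub:rip}
In this subsection, $N>2r$, $\vartheta>0$, and $Q$ is a positive semidefinite quadratic form on $\R^N$ such that
\begin{equation}\label{eq:Q}
\vartheta\|\bm x\|^2\le Q(\bm x)\le\|\bm x\|^2\quad\mbox{for all $2r$-sparse }\bm x .
\end{equation}
We fix a nonzero vector $\bm w$ with $w_1\ge\cdots\ge w_N\ge0$ and $Q(\bm w)=0$. Adding a multiple of $\bm w$ to $\bm x$ does not change $Q(\bm x)$. Let $\bm w^1,\bm w^2,\bm w^3$ be the parts of $\bm w$ supported on $[r]$, $[2r]\setminus[r]$ and $[N]\setminus[2r]$, and put $\eta_j=\|\bm w^j\|^2$. Both lemmas below write a part of $\bm w$ as an average of sparse vectors, an idea of Cai and Zhang \cite{CZ14}.

\begin{lemma}\label{lem:rip1}
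If $N\le3r$, $w_{2r}=1$ and $u=\sum_{i>2r}w_i>0$, then
\[
\frac1\vartheta\ge1+\frac{2r}u+\frac{\eta_1-r}{\eta_3}.
\]
\end{lemma}
\begin{proof}
We have $\eta_1,\eta_2\ge r$ and $0<\eta_3\le u\le r$. Vectors supported on $[N]\setminus[r]$ are $2r$-sparse, so $D(\bm x):=\|\bm x\|^2-Q(\bm x)$ is positive semidefinite on them.

Let $\lambda=1+\eta_1/\eta_3$. The vector $\bm w^2+\lambda\bm w^3-\bm w=-\bm w^1+(\eta_1/\eta_3)\bm w^3$ is $2r$-sparse. Hence $Q(\bm w^2+\lambda\bm w^3)\le\eta_1+\eta_1^2/\eta_3$, which means that $D(\bm w^2+\lambda\bm w^3)\ge\eta_1+\eta_2+\eta_3$. On the other hand, the Cauchy--Schwarz inequality gives
\[
D(\bm w^2+\lambda\bm w^3)\le(\eta_1+\eta_2+\eta_3)\Bigl(\frac{D(\bm w^2)}{\eta_2}+\frac{\lambda^2D(\bm w^3)}{\eta_1+\eta_3}\Bigr).
\]
Therefore
\begin{equation}\label{eq:D1}
1\le\frac{D(\bm w^2)}{\eta_2}+\frac{\eta_1+\eta_3}{\eta_3^2}D(\bm w^3).
\end{equation}
We now bound both terms from above. Since $Q(\bm w^3)=Q(\bm w^1+\bm w^2)$,
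\begin{equation}\label{eq:D2}
D(\bm w^3)\le\eta_3-\vartheta(\eta_1+\eta_2).
\end{equation}
Let $\bm\xi\in\{0,1\}^N$ have independent entries and mean $\bm w^3$. It has at most $r$ ones. Given $\bm\xi$, choose $I$ uniformly among the subsets of $[2r]\setminus[r]$ of size $\sum_i\xi_i$. Let $\bm w_I$ be the part of $\bm w$ supported on $I$. The vector $\bm x=\bm w^1+\bm w^2-\bm w_I+\bm\xi$ is $2r$-sparse. With $\beta=u/r$,
\[
\E(\bm x-\bm w)=-\beta\bm w^2,\quad\E\|\bm x-\bm w\|^2=\beta\eta_2+u-\eta_3,\quad\E\|\bm x\|^2=\eta_1+(1-\beta)\eta_2+u .
\]
The vector $\bm x-\bm w$ is supported on $[N]\setminus[r]$, and $Q(\bm x-\bm w)\ge\vartheta\|\bm x\|^2$. By Jensen's inequality,
\begin{equation}\label{eq:D3}
\beta^2D(\bm w^2)\le\E D(\bm x-\bm w)\le\beta\eta_2+u-\eta_3-\vartheta\bigl(\eta_1+(1-\beta)\eta_2+u\bigr).
\end{equation}
Insert \eqref{eq:D2} and \eqref{eq:D3} into \eqref{eq:D1}, multiply by $u^2$, and put $\alpha=u/\eta_3\ge1$. We obtain
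\[
\vartheta\Bigl[\frac{r^2(\eta_1+u)}{\eta_2}+r(r-u)+\alpha(\alpha\eta_1+u)(\eta_1+\eta_2)\Bigr]\le u\Bigl[r+\frac{r^2}{\eta_2}\Bigl(1-\frac1\alpha\Bigr)+\alpha\eta_1\Bigr].
\]
For $\eta_2\ge r$, the left side is nondecreasing in $\eta_2$ and the right side is nonincreasing. So we may replace $\eta_2$ by $r$. Using $2-1/\alpha\le\alpha$, we get
\[
\vartheta(\eta_1+r)(r+\alpha^2\eta_1+\alpha u)\le u\alpha(\eta_1+r).
\]
Thus $u/\vartheta\ge u+r/\alpha+\alpha\eta_1\ge u+2r+\alpha(\eta_1-r)$, as claimed.
\end{proof}

The next lemma covers $b>r$. It follows the proof of \cite[Theorem 1.1]{CZ14}, keeping track of the support size.

\begin{lemma}\label{lem:rip0}
Let $N\le r+b$ and $\sum_{i>r}w_i\le\sum_{i\le r}w_i$. Then $1/\vartheta\ge\kappa^*$.
\end{lemma}
\begin{proof}
Note that $b>r$, since $N>2r$. Let $\bm v=\bm w-\bm w^1$. We claim that there is a random $r$-sparse vector $\bm\xi$, supported on $[N]\setminus[r]$, such that
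\[
\E\bm\xi=\bm v,\qquad U:=\E\|\bm\xi\|^2\le\min\{\eta_1,(b/r)\|\bm v\|^2\}.
\]
Let $a$ be the mean of $w_1,\ldots,w_r$. Then $\bm v/a$ lies in the polytope $\{\bm x\in[0,1]^N:\sum_ix_i\le r\}$, whose vertices are $0$--$1$ vectors with at most $r$ ones. This gives a choice with $U\le ra^2\le\eta_1$. Alternatively, keep $r$ of the last $N-r$ entries of $\bm v$ uniformly at random, and multiply by $(N-r)/r$. This gives $U\le(b/r)\|\bm v\|^2$. The choice with the smaller $U$ satisfies both bounds.

Let $V=\E Q(\bm\xi-\bm v)$, and let $\bm\xi'$ be an independent copy of $\bm\xi$. Then
\[
V=\tfrac12\E Q(\bm\xi-\bm\xi')\le U-\|\bm v\|^2\le(1-r/b)U .
\]
Put $\mu=\max\{r/b,\sqrt2-1\}$ and $c=(1-\mu)/(1+\mu)$. Then $c\le\mu$, with equality if $\mu\ne r/b$. Since $Q(\bm w)=0$,
\[
\E Q(\bm w^1+\mu\bm\xi)=(1-\mu)^2Q(\bm w^1)+\mu^2V=c^2\,\E Q(\mu\bm w^1-\bm\xi)+(\mu^2-c^2)V .
\]
By \eqref{eq:Q},
\[
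\vartheta\le\frac{c^2\mu^2\eta_1+\bigl[c^2+(\mu^2-c^2)(1-\mu)\bigr]U}{\eta_1+\mu^2U}.
\]
The bracket is at least $c^2\mu^4$, so the quotient is nondecreasing in $U$. At $U=\eta_1$, it equals $\mu(1-\mu)/(1+\mu)$. This is $1/\kappa^*$ by \eqref{eq:kappa} and Remark \ref{rem:k0}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}\label{sub:limit}
Suppose that the statement fails for some $\delta\in[0,\delta^*(r,b))$. Put $\vartheta=(1-\delta)/(1+\delta)$, so that $1/\vartheta<\kappa^*$. Along a sequence $q\to0$, there are maps $\A$ with $\delta_{2r}(\A)\le\delta$ and matrices $B\ne C$ such that $\rank(C)\le r$, $\A(B)=\A(C)$ and, by \eqref{eq:spec},
\begin{equation}\label{eq:fail}
\sum_{i\ge1}a_i^q\le\sum_{i\le K}c_i^q,\qquad a_i:=S_i(B),\quad c_i:=S_i(C).
\end{equation}
All these objects, and their dimensions, may depend on $q$. Let $W=B-C$. By homogeneity we may assume that $\sigma_1(W)=1$, so that $|a_i-c_i|\le b$.

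\emph{Step 1: $B$ is close to rank $R$.} Since $\A(W_{[2r]})=-\A(W-W_{[2r]})$, we have $\sqrt{1-\delta}\le\sqrt{1+\delta}\sum_{j>2r}\sigma_j(W)$. Together with Lemma \ref{lem:tail}, this gives
\begin{equation}\label{eq:mass}
\sqrt\vartheta\le\sum_{j>2r}\sigma_j(W)\le\sum_{i\ge K}a_i .
\end{equation}
In particular $a_K>0$. Put $\bar a_i=a_i/a_K$ and $\bar c_i=c_i/a_K$. For $i\le K$ we have $\bar a_i\ge1$, so $\bar c_i^{\,q}-\bar a_i^q\le qb/a_K$. By \eqref{eq:fail},
\[
\sum_{i>K}a_i\le a_K\sum_{i>K}\bar a_i^q\le Rq .
\]
Hence $\|B-B_{[R]}\|_*\le Rq$, and $a_K\ge\sqrt\vartheta/2$ for small $q$.

\emph{Step 2: passing to products.} For $i\le K$, the same estimates give $\bar c_i^{\,q}\ge1-2Rq/\sqrt\vartheta$. So there is a constant $x_0\in(0,1]$ with $\bar c_i\ge x_0$ for all small $q$. On $[x_0,\infty)$, the function $(x^q-1)/q-\log x$ has derivative $(x^q-1)/x$, whose absolute value is at most $q/x_0^2$. Therefore \eqref{eq:fail} implies
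\[
\sum_{i\le K}\log\frac{c_i}{a_i}\ge-\frac{Rq}{x_0^2a_K}.
\]
Let $B'=B_{[R]}$. Let $C'$ be obtained from an SVD of $C$ by adding $\sqrt q$ to each of the first $r$ singular values. No block sum of $C$ decreases, and
\[
\log\frac{S_K(C')}{c_K}\ge\frac{\sqrt q}{c_K+1}\ge\frac{\sqrt q}{a_K+b+1}.
\]
Since $a_K\ge\sqrt\vartheta/2$, this exceeds $Rq/(x_0^2a_K)$ for small $q$. Thus, with $W'=B'-C'$,
\begin{equation}\label{eq:prod}
\prod_{i\le K}S_i(B')\le\prod_{i\le K}S_i(C'),\qquad\rank(W')\le2r+d,\qquad\|W'-W\|_*\to0 .
\end{equation}
It follows that $\sum_{j>2r+d}\sigma_j(W)\to0$. If $b\mid r$, then $d=0$ and this contradicts \eqref{eq:mass}. So assume $d\ge1$.

\emph{Step 3: the limit.} Let $\bm u_j,\bm v_j$ be the singular vectors of $W$. After passing to a subsequence, $N=\min\{m,n,2r+d\}$ is constant, the vectors $(\sigma_j(W))_{j\le N}$ converge to some $\bm w$, and the uniformly bounded quadratic forms
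\[
\bm x\mapsto\frac1{1+\delta}\Bigl\|\A\Bigl(\sum_{j\le N}x_j\bm u_j\bm v_j^T\Bigr)\Bigr\|_2^2
\]
converge to some $Q$. Then $Q$ is positive semidefinite and satisfies \eqref{eq:Q}. Moreover $Q(\bm w)=0$, because $\A(W)=0$ and $\sum_{j>N}\sigma_j(W)\to0$. By \eqref{eq:mass}, $N>2r$ and $\sum_{j>2r}w_j>0$. By \eqref{eq:prod}, the singular values of $W'$ also converge to $\bm w$.

If $k=0$, then \eqref{eq:prod} says that $\|B'\|_*\le\|C'\|_*$. Inequality \eqref{eq:tail} with $j=0$ gives, in the limit, $\sum_{i>r}w_i\le\sum_{i\le r}w_i$. Lemma \ref{lem:rip0} now yields $1/\vartheta\ge\kappa^*$, a contradiction.

Let $k\ge1$. Then $d<b<r$, so $N\le3r$ and $\kappa^*=\min\{\kappa_1,\kappa_2\}$. Rescale $\bm w$ so that $w_{2r}=1$, and put $u=\sum_{i>2r}w_i\in(0,d]$ and $\Gamma=1+u/\rho$. For small $q$, Lemma \ref{lem:head} applies to $B'$ and $C'$ divided by $\sigma_{2r}(W')$. By continuity, $\bm w$ satisfies \eqref{eq:head}. We distinguish two cases.

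Case 1. $\eta_1\ge r\Gamma^{2/K}$. By Lemma \ref{lem:rip1} and $\eta_3\le u$,
\[
\frac1\vartheta\ge1+\frac ru\Bigl(1+\Bigl(1+\frac u\rho\Bigr)^{2/K}\Bigr).
\]
Since $2/K\le1$, the right side is decreasing in $u$. At $u=d$ it equals $\kappa_1$, so $1/\vartheta\ge\kappa_1$.

Case 2. $\eta_1\ge kb+\rho\Gamma^2=r+2u+u^2/\rho$. By Lemma \ref{lem:rip1},
\[
\frac u\vartheta\ge u+2r+\frac u{\eta_3}\Bigl(2u+\frac{u^2}\rho\Bigr)\ge3u+2r+\frac{u^2}\rho+2(u-\eta_3).
\]
Let $J$ be a sum of independent Bernoulli variables with means $w_{2r+1},\ldots,w_N$. Then $J\in\{0,\ldots,d\}$, $\E J=u$ and $\E J^2=u^2+u-\eta_3$. Since $\rho\ge1$, the definition of $\kappa_2$ gives
\[
\frac u\vartheta\ge\E\Bigl(3J+\frac{J^2}\rho+2r\Bigr)\ge\kappa_2\,\E J=\kappa_2u .
\]

In both cases $1/\vartheta\ge\kappa^*$, a contradiction. This completes the proof. \qed

\section{Conclusions}
We have identified the spectral function of the FLGSR with Frobenius group norms and admissible penalties. For equal groups and noiseless data, we have also found the best restricted isometry threshold of order $2r$ that these penalties can reach. Grouping costs nothing in this sense when the group size divides the rank. Otherwise there is a loss that no admissible penalty removes, and capped penalties lose strictly more.

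Our results concern global minimizers and worst-case operators, so they do not conflict with the computational gains reported in \cite{YBZ24}. The exponent $q_0$ comes from a compactness argument and is not explicit. We have not determined the threshold for a fixed exponent or for unequal groups.

\appendix

\section{Proof of Theorem \ref{thm:spec}}\label{app:spec}
\begin{proof}
Fix $\pi$, and write an SVD of $Z$ as $\sum_iU_i\Sigma_iV_i^T$, where $\Sigma_i$ holds the $i$th block of singular values. We use zero columns for indices beyond the rank. For $a_i>0$, take
\[
X_{\pi(i)}=a_i^{1/2}U_i\Sigma_i^{1/2},\qquad Y_{\pi(i)}=a_i^{-1/2}V_i\Sigma_i^{1/2}.
\]
Their squared Frobenius norms are $a_iS_i^\pi(Z)$ and $S_i^\pi(Z)/a_i$. Taking the infimum over the $a_i$ gives $G(Z)\le\sum_in_{\pi(i)}h(S_i^\pi(Z))$.

Conversely, let $Z=XY^T$ and $t_i=\|X_iY_i^T\|_*$, so that $t_i\le\|X_i\|_F\|Y_i\|_F$. We have
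\[
\tfrac12\bigl(\phi_1(\|X_i\|_F)+\phi_2(\|Y_i\|_F)\bigr)\ge h(t_i).
\]
This is trivial if $t_i=0$. Otherwise, it follows from the monotonicity of $h$ and the choice $a=\|X_i\|_F/\|Y_i\|_F$.

For each $t_i>0$, let $\omega_i\ge0$ be a supergradient of $n_ih$ at $t_i$. Relabel the groups so that $t_1,\ldots,t_l>0$, the remaining $t_i$ vanish, and $\omega_1\le\cdots\le\omega_l$. Let $S_i$ be the block sums of $Z$ for this order. The matrix $\sum_{i\le j}X_iY_i^T$ has rank at most $n_1+\cdots+n_j$. By Mirsky's inequality,
\[
\sum_{i>j}S_i\le\Bigl\|Z-\sum_{i\le j}X_iY_i^T\Bigr\|_*\le\sum_{i>j}t_i\qquad(j\ge0).
\]
In particular, $S_i=0$ for $i>l$. By concavity and summation by parts,
\[
\sum_in_i\bigl(h(t_i)-h(S_i)\bigr)\ge\sum_{i\le l}\omega_i(t_i-S_i)\ge0 .
\]
Hence every factorization costs at least $\min_\pi\sum_in_{\pi(i)}h(S_i^\pi(Z))$.
\end{proof}

\section{Proof of Lemma \ref{lem:large}}\label{app:large}
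\begin{proof}
Let $\mu=\sqrt2-1$, $\alpha=r/L$ and $\varepsilon=1-(1-\mu)/(1-\alpha)$. Since $1/3\le\alpha\le\mu$,
\[
0\le\varepsilon\le3/\sqrt2-2=\mu^2/\sqrt2 .
\]
Partition the leading $(r+L)\times(r+L)$ submatrix of $Z$ into blocks $Z_{ij}$, with $Z_{11}\in\R^{r\times r}$ and $Z_{22}\in\R^{L\times L}$. Put $x=\tr(Z_{11})/\sqrt r$, $y=\tr(Z_{22})/\sqrt r$ and
\[
e_1=\|Z_{11}\|_F^2-x^2,\qquad e_2=\|Z_{12}\|_F^2+\|Z_{21}\|_F^2,\qquad e_3=\|Z_{22}\|_F^2-y^2 .
\]
Let $e_4$ be the sum of the squares of the remaining entries of $Z$. Then $e_1,e_2,e_4\ge0$ and $\|Z\|_F^2=x^2+y^2+e_1+e_2+e_3+e_4$. Define
\[
E(\tau)=\tau^2e_1+\tau e_2+e_3,\qquad Q(Z)=\|Z\|_F^2-\frac{(x+\mu y)^2}{\sqrt2}-\varepsilon E(1/\mu).
\]
Expanding, we find
\[
Q(Z)=\frac\mu{\sqrt2}(x-y)^2+(1-\varepsilon)\Bigl(\|Z_{22}\|_F^2-\frac{(\tr Z_{22})^2}L\Bigr)+\Bigl(1-\frac\varepsilon{\mu^2}\Bigr)e_1+\Bigl(1-\frac\varepsilon\mu\Bigr)e_2+e_4 .
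\]
So $Q$ is positive semidefinite and vanishes at $\diag(I_r,\alpha I_L)$.

Let $\rank(Z)\le2r$ and $\tau>0$. The matrix
\[
M=\begin{pmatrix}\tau Z_{11}&\sqrt\tau Z_{12}\\ \sqrt\tau Z_{21}&Z_{22}\end{pmatrix}
\]
has rank at most $2r$. Hence $r(\tau|x|+|y|)^2\le\|M\|_*^2\le2r\|M\|_F^2=2r(\tau^2x^2+y^2+E(\tau))$. For either sign, this gives
\begin{equation}\label{eq:E}
E(\tau)\ge-\tfrac12(\tau|x|-|y|)^2\ge-\tfrac12(\tau x\pm y)^2 .
\end{equation}
By \eqref{eq:E} with $\tau=1/\mu$,
\[
\|Z\|_F^2-Q(Z)\ge\Bigl(\frac1{\sqrt2}-\frac\varepsilon{2\mu^2}\Bigr)(x+\mu y)^2\ge0 .
\]
Next, the relations $1-\mu^2=2\mu=(1+\mu^2)/\sqrt2$ give
\[
Q(Z)-\mu^2\|Z\|_F^2=\frac{(\mu x-y)^2}{\sqrt2}+(2\mu-\varepsilon)E(\mu)+4(\mu^2-\sqrt2\,\varepsilon)e_1+2(\sqrt2\,\mu^2-\varepsilon)e_2+2\mu e_4 .
\]
The last three terms are nonnegative. By \eqref{eq:E} with $\tau=\mu$, the first two add up to at least $(1/\sqrt2-\mu)(\mu x-y)^2\ge0$. Thus $\mu^2\|Z\|_F^2\le Q(Z)\le\|Z\|_F^2$ whenever $\rank(Z)\le2r$. Choose $\A$ with $\|\A(Z)\|_2^2=2Q(Z)/(1+\mu^2)$. Then $\delta_{2r}(\A)\le(1-\mu^2)/(1+\mu^2)=1/\sqrt2$.
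\end{proof}

\end{document}
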